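# Learning from Group Comparisons: Optimal Rates under Any Matchmaking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many games are needed to predict the winner of a team contest when teammates interact. Li, Cheng, Fujii, Hsieh and Hsieh constrained the interaction matrix in nuclear norm and obtained an error bound of order $T^{-1/2}$ from $T$ independent games. For clean results with a margin, we give a polynomial-time method whose error is $O(d/T)$, for an explicit quantity $d$. With $n$ players, fixed team size and margin, and nuclear norm of order $n$, the number of games falls from $O(n^2\log n/\epsilon^2)$ to the optimal $\Theta(n^{3/2}/\epsilon)$. Independence is not needed. Against an adaptive matchmaker, the method makes $O(d)$ wrong predictions in total, and we prove a matching lower bound. We also improve the guarantee for randomly flipped results and extend the statistical bounds to interactions of any fixed order.

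## 1 Introduction

An online game uses past results to decide which teams should meet next. Good decisions require a model of how players work together, and such a model has many more parameters than there are players. It therefore matters how quickly the model can be learned.

Li et al. [1] score a team by a vector of individual abilities, of Euclidean norm at most $w$, and a matrix of pairwise effects, of nuclear norm at most $\mathcal M$. For teams of size $L$ and $N=\binom nL$, their main theorem bounds the prediction error, with probability $1-\delta$, by a constant times

$$\min\left\{\frac{w}{\sqrt T}+\mathcal M\sqrt{\frac{\log(2n)}T},\ \sqrt{\frac{(w+\sqrt{nL}\,\mathcal M)\sqrt N}{T}}\right\}+\sqrt{\frac{\log(1/\delta)}T}.\tag{1}$$

If the average player has an ability and a latent factor of constant size, then $w\asymp\sqrt n$ and $\mathcal M\asymp n$. In this case (1) says nothing until $T$ exceeds the number of pairs of players. It also requires independent games, whereas a matchmaker chooses games using earlier results. Two questions follow:

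- What is the true number of games needed, and can a polynomial-time method attain it?
- What happens under adaptive matchmaking, noisy results, or interactions among more than two players?

For the first question, we identify a quantity $d$ that governs the problem. Our error bound for clean results is $O((d+\log(2/\delta))/T)$. For fixed team size and margin, this is at most a constant times the *square* of (1). In the example above, $d\asymp n^{3/2}$, and we show that the rate $d/T$ cannot be improved.

For the second question, we show that the optimal number of mistakes under adaptive matchmaking is $\Theta(d)$, with no logarithmic gap. The same method tolerates flipped results. The upper and lower bounds cover every fixed interaction order, an extension that [1] left open.

## 2 Problem Setting

A game $g=(e^+,e^-)$ consists of the indicator vectors of two disjoint teams of $L$ players from $\{1,\dots,n\}$. Its clean result $y$ is $+1$ if the first team wins and $-1$ otherwise. Fix an order $p$. For tensors $M_r\in(\mathbb R^n)^{\otimes r}$, let

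$$f_M(g)=\sum_{r=1}^p\big\langle M_r,\ (e^+)^{\otimes r}-(e^-)^{\otimes r}\big\rangle,\qquad \mathcal F=\{f_M:\|M_r\|_*\le\mathcal M_r\text{ for all }r\}.$$

The unit ball $B_r$ of $\|\cdot\|_*$ is the convex hull of the tensor products of $r$ unit vectors. The class of [1] is the case $p=2$, $\mathcal M_1=w$, $\mathcal M_2=\mathcal M$. Throughout, $C,c>0$ depend only on $p$, and $\operatorname{sgn}0=+1$.

The learner observes $\tilde y_t=\xi_ty_t$, where $\xi_t$ is a fresh independent sign equal to $-1$ with known probability $\rho<1/2$. Write $\beta=1-2\rho$. The results are *clean* if $\rho=0$. If score differences are reported, our method uses only their signs.

We consider two schedules:

- **Independent games.** The pairs $(g_t,y_t)$ are i.i.d. from an arbitrary distribution. The error of $f$ is $R(f)=\mathbb P(\operatorname{sgn}f(g)\ne y)$.
- **Adaptive matchmaking.** In round $t$ the learner publishes $f_t$. A matchmaker who knows $f_t$ and the whole past then chooses $(g_t,y_t)$. We count $\mathrm{Err}_T=\#\{t\le T:\operatorname{sgn}f_t(g_t)\ne y_t\}$.

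For a scale $\gamma>0$, the hinge risks on the clean results are

$$R_\gamma(f)=\mathbb E\Big(1-\frac{yf(g)}\gamma\Big)_+,\qquad \hat R_\gamma(f)=\frac1T\sum_{t=1}^T\Big(1-\frac{y_tf(g_t)}\gamma\Big)_+.$$

Both vanish if $f$ has *margin* $\gamma$, meaning that $yf(g)\ge\gamma$ on all games that occur. Section 4.2 shows that such a scale is unavoidable, in (1) as well.

## 3 Related Work

**Nuclear norm classes.** Shamir and Shalev-Shwartz [2] proved the distribution-free rate $(\mathcal M\sqrt n/T)^{1/2}$ for matrix completion. Ledent et al. [3] obtained the same threshold $\mathcal M\sqrt n$, up to logarithms, with side information. These are the closest statistical results. They concern independent samples and bounded Lipschitz losses, and they do not give a $1/T$ rate. Hazan, Kale and Shalev-Shwartz [4] gave an efficient online method for single entries of a bounded matrix. Our lower bound adapts the pattern of a few fully observed rows used in this literature.

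**Margin classifiers.** In the notation of Section 4, with $p=2$, the Perceptron makes $O(a_1^2+a_2^2)$ mistakes [5], and cutting-plane methods make $O(n^2\log(2+a_1+a_2))$ [6]. Under flips, the efficient learner of [7] uses $\tilde O((a_1^2+a_2^2)/\epsilon^2)$ games. Each of these bounds is at least of order $n^2$ in our example. Our loss is a variant of the reweighted leaky ReLU used for noisy halfspaces in [8] and in the earlier work cited there.

**Other related work.** Our potential starts from the Wills functional [9, 10], which Mourtada [11] identified with the minimax regret of Gaussian sequential coding. A version for log-concave functions is studied in [12]. We also use online-to-batch conversion [13] and, in Theorem 2(b), weighted majority under noise [14] with Gaussian smoothing of margins [15].

## 4 Learning interactions at the optimal rate

Put $a_r=\mathcal M_rL^{r/2}/\gamma$ and define

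$$d=1+\sum_{r=1}^pd_r,\qquad d_r=\begin{cases}a_r^2,&a_r\le\sqrt n,\\ a_r\sqrt n,&\sqrt n\le a_r\le n^{r-1/2},\\ n^r\big(1+\log(a_r/n^{r-1/2})\big),&a_r\ge n^{r-1/2}.\end{cases}$$

In all three ranges, $d_r\le\min\{a_r^2,a_r\sqrt n\}$. For $r=2$, the example of the introduction lies in the middle range.

### 4.1 Averaging Randomly Centered Fits

Represent a game and a model by

$$x(g)=\Big(\frac{(e^+)^{\otimes r}-(e^-)^{\otimes r}}{\sqrt{2pL^r}}\Big)_{r\le p},\qquad \theta=\Big(\frac{\sqrt{2pL^r}}{\gamma}M_r\Big)_{r\le p}.$$

Then $\|x(g)\|=1$ and $\langle\theta,x(g)\rangle=f_M(g)/\gamma$. The class becomes $K=\prod_rK_r$, where $K_r=\sqrt{2p}\,a_rB_r$. Let $S$ be the subspace formed by the blocks with $a_r>\sqrt n$.

For a continuous convex $G$ and a center $u$, define

$$\bar G(u)=\min_{\theta\in K}\Big\{G(\theta)+\tfrac12\|\theta-u\|^2\Big\},\qquad Z(G)=(2\pi)^{-\dim S/2}\int_Se^{-\bar G(u)}\,du.$$

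Let $\theta_G(u)$ be the minimizer, and let $\mu_G$ be the distribution on $S$ with density proportional to $e^{-\bar G}$. If $S=\{0\}$, integration means evaluation at $0$. Write $\chi(z)=\max\{|z|,1\}$.

Set $G_0=0$ and $\eta=\min\{\eta_0,\sqrt{d/(\rho T)}\}$, where $\eta_0$ is a small absolute constant. In round $t$, with $G=G_{t-1}$ and $u\sim\mu_G$:

1. Publish the model $f_t\in\mathcal F$ given by $\theta_t=\mathbb E\,\theta_G(u)$.
2. On seeing $x_t=x(g_t)$, compute $\kappa_t=\mathbb E\,\chi(\langle\theta_G(u),x_t\rangle)$.
3. On seeing $\tilde y_t$, set
$$G_t(\theta)=G_{t-1}(\theta)+\frac\eta{\kappa_t}\Big[\beta\chi(\langle\theta,x_t\rangle)-\tilde y_t\langle\theta,x_t\rangle\Big].$$

The analysis allows $\theta_t$ and $\kappa_t$ to be replaced by estimates $\hat\theta_t\in K$ and $\hat\kappa_t$, provided that

$$|\langle\hat\theta_t-\theta_t,x_t\rangle|\le\kappa_t/2,\qquad|\hat\kappa_t-\kappa_t|\le\kappa_t/2.\tag{2}$$

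**Efficient solver.** For $p=2$, each fit is a convex program with a nuclear norm constraint, and $\mu_G$ is log-concave. Sampling achieves (2) in all rounds with probability $1-\delta$. The time is polynomial in $n$, $T$, $\log(2+a_1+a_2)$ and $\log(1/\delta)$; see Section 6.2.

### 4.2 Sample Complexity Analysis. How few games are enough?

The basic estimate concerns adaptive matchmaking. All proofs are in the appendix.

**Lemma 1.** *(Mistake bound). For every matchmaker and every fixed $f\in\mathcal F$, the method satisfies*

$$\mathbb E\,\mathrm{Err}_T\le16\,T\,\mathbb E\hat R_\gamma(f)+\frac{C}{1-2\rho}\Big(d+\sqrt{\rho\,d\,T}\Big).$$

*If $\rho=0$, this holds without expectations and for all $f\in\mathcal F$ at once. In particular, if the results are clean and some $f\in\mathcal F$ has margin $\gamma$, then $\mathrm{Err}_T\le Cd$ for every $T$.*

For independent games, we choose one of the published models on held-out data. Write $\Lambda=\log(2/\delta)$.

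**Theorem 1.** *(Rate for clean scores or binary results). From $T$ independent clean games, the method returns $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,*

$$R(\hat f)\le C\Big(\min_{f\in\mathcal F}\hat R_\gamma(f)+\frac{d+\Lambda}T\Big).$$

*For $p=2$ it runs in polynomial time.*

For $p=2$ and fixed $L$ and $\gamma$, we have $d=O(1+\min\{w^2+\mathcal M^2,(w+\mathcal M)\sqrt n\})$. So Theorem 1 doubles the exponent of $T$ in (1), removes the logarithm, and removes the dependence on the number $N$ of possible teams.

**Theorem 2.** *(Rate for flipped results). Let the games be independent, and put $R^*_\gamma=\min_{f\in\mathcal F}R_\gamma(f)$.*

*(a) The method returns $\hat f\in\mathcal F$, in polynomial time if $p=2$, such that with probability at least $1-\delta$,*

$$R(\hat f)\le C\left(R^*_\gamma+\frac1{1-2\rho}\Big(\frac{d\Lambda}T+\sqrt{\frac{\rho\,d\Lambda}T}\Big)\right).$$

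*(b) With unlimited computation, one can output a classifier with*

$$\mathbb ER(\hat f)\le C\Big(R_\gamma^*+\frac{d\log(2T)}{(1-2\rho)^2T}\Big).$$

The hinge terms correspond to the surrogate-risk terms in Theorems 2 and 4 of [1]. A convex loss $\phi\ge0$ with $\phi'(0)<0$ satisfies $\phi(s)\ge\phi(0)(1-s/\gamma)_+$ for $\gamma=\phi(0)/|\phi'(0)|$. Hence, for the hinge, squared hinge, logistic and squared losses, our terms are at most a constant times theirs.

In part (a), $\Lambda$ multiplies $d$. The confidence term in Lemma 1 of [1] carries the largest loss over the class, which for these losses is itself at least of order $\sqrt d$.

**Theorem 3.** *(Lower bounds). Let $L\ge p$ and $n\ge8L$. Suppose that $d_0:=1+\sum_r\min\{d_r,n^r\}$ exceeds a sufficiently large constant $C$. The following hold for every learner, possibly randomized and with arbitrary output.*

*(a) For each $T$, there are a distribution of games and an $f\in\mathcal F$ with margin $\gamma$ for which*

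$$\mathbb ER(\hat f)\ge c\min\Big\{1,\frac{d_0}{(1-2\rho)^2T}\Big\}.$$

*For $\rho=0$, this remains true if the exact values $f(g_t)$ are revealed.*

*(b) If every $a_r\le N^2$, there are an $f\in\mathcal F$ with margin $\gamma$ and a finite adaptive schedule with clean binary results on which the expected number of mistakes is at least $cd$.*

*For $p=2$, the interaction matrix can be taken of the factorized form $V^TV$ used in [1].*

Lemma 1 and Theorem 3(b) determine the optimal number of mistakes up to a constant, jointly in $n$, $L$, $\gamma$ and the norm bounds. If every $a_r\le n^{r-1/2}$, then $d_0=d$. In that range, the rate $d/T$ of Theorem 1 is optimal, and Theorem 2(b) is optimal up to a factor $\log(2T)$.

Theorem 3(a) also shows why $\gamma$ must appear. Take $p=L=2$, $w=\mathcal M=1$, $\gamma=n^{-3/2}$ and $T=n^2$. Every learner then has constant expected error on some instance, even with exact scores, while (1) tends to zero. The constant in front of (1) must therefore depend on a margin or a similar quantity.

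## 5 Conclusions

The quantity $d$ is the optimal number of mistakes for clean group comparisons with a margin. For pairwise interactions, a polynomial-time method attains it and yields error $O(d/T)$ on independent games.

The method differs from the empirical risk minimizer of [1], and we do not claim these rates for that estimator. For $p>2$ we prove no running-time bound. For independent games, a logarithmic gap remains when some $a_r>n^{r-1/2}$. Under flips, our efficient rate is slower than the statistical one, and the statistical-query bounds of [7] suggest that some such gap is inherent.

## 6 Appendix: Proofs

Write $\|U\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|U|/s}\le2\}$. We use three classical facts.

- **Prékopa's theorem [16].** Marginals of log-concave functions are log-concave.
- **Borell's lemma [16].** A real log-concave random variable satisfies $\|U\|_{\psi_1}\le C\,\mathbb E|U|$, with $C$ absolute.
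- **McMullen's inequality [9, 10].** For compact convex $A\subset\mathbb R^k$, put $W(A)=(2\pi)^{-k/2}\int e^{-\operatorname{dist}(u,A)^2/2}du$. Then $\log W(A)\le\mathbb E\sup_{\theta\in A}\langle\Gamma,\theta\rangle$, where $\Gamma$ is a standard Gaussian vector.

### 6.1 Proof of Lemma 1

We first bound the initial potential. Subscripts $S$ and $S^\perp$ denote orthogonal projections.

**Lemma 2.** *For every $\theta\in K$, we have $\log Z(0)+\frac12\|\theta_{S^\perp}\|^2\le Cd$.*

*Proof.* A block with $a_r\le\sqrt n$ contributes at most $pa_r^2=pd_r$ to the second term. For the first term, $Z(0)=\prod_{r:a_r>\sqrt n}W(K_r)$.

The unit sphere has a $1/(2r)$-net of size at most $(1+4r)^n$. The supremum of an $r$-linear form over unit vectors is at most twice its maximum over this net. Therefore $\mathbb E\sup_{B_r}\langle\Gamma,\cdot\rangle\le C\sqrt n$, and McMullen's inequality gives $\log W(K_r)\le Ca_r\sqrt n$.

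Now suppose $s=a_r/n^{r-1/2}>1$. The substitution $u=su'$ gives $W(K_r)\le s^{n^r}W(K_r/s)$. Hence $\log W(K_r)\le n^r\log s+Cn^r$. ∎

The score predicted by a random fit need not be log-concave. The next lemma shows that it nevertheless has light tails.

**Lemma 3.** *Let $G$ be continuous and convex, $\|x\|=1$, $u\sim\mu_G$, $z=\langle\theta_G(u),x\rangle$ and $\kappa=\mathbb E\chi(z)$. Then $\|\chi(z)\|_{\psi_1}\le C_0\kappa$ for an absolute constant $C_0$.*

*Proof.* The function $\bar G$ is finite and convex on the whole parameter space, and it grows quadratically. By Prékopa's theorem,

$$\Phi(s)=\log\int_Se^{-\bar G(u+sx)}du$$

is finite and concave. Let $b$ be a supergradient of $\Phi$ at $0$. Using $\theta_G(u)$ as a candidate in the definition of $\bar G(u+sx)$ gives

$$\bar G(u+sx)\le\bar G(u)+s(\langle u,x\rangle-z)+s^2/2.$$

Consequently, for all real $s$,

$$e^{sb}\ge e^{\Phi(s)-\Phi(0)}\ge e^{-s^2/2}\,\mathbb Ee^{s(z-\langle u,x\rangle)}.$$

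With $U=\langle u,x\rangle+b$, this reads $\mathbb Ee^{s(z-U)}\le e^{s^2/2}$. So $\mathbb E|z-U|\le1$ and $\|z-U\|_{\psi_1}\le C$.

The variable $U$ is log-concave or constant, so Borell's lemma gives $\|U\|_{\psi_1}\le C(\kappa+1)$. The claim follows from $\chi(z)\le1+|U|+|z-U|$ and $\kappa\ge1$. ∎

**Proof (of Lemma 1).** Condition on everything in round $t$ except $\xi_t$. Put

$$G=G_{t-1},\qquad x=y_tx_t,\qquad\kappa=\kappa_t,\qquad\lambda=\eta/\hat\kappa_t,\qquad\zeta=\xi_t-\beta.$$

By (2), $2\eta/(3\kappa)\le\lambda\le2\eta/\kappa\le1/2$. Also $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le4\rho$ and $|\zeta|\le2$.

Let $\varphi(z)=\chi(z)-z$. This function is 2-Lipschitz, and $0\le\varphi(z)\le2\min\{\chi(z),(1-z)_+\}$. The update can be written as

$$G_t(\theta)-G(\theta)=\lambda\beta\varphi(\langle\theta,x\rangle)-\lambda\zeta\langle\theta,x\rangle.\tag{3}$$

*One step of the potential.* Fix $u$ and let $z=\langle\theta_G(u),x\rangle$. For $\theta\in K$, put $s=\langle\theta,x\rangle-z$. Strong convexity gives

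$$G(\theta)+\tfrac12\|\theta-u\|^2\ge\bar G(u)+s^2/2.$$

Assign half of $s^2/2$ to each term of (3):

$$\frac{s^2}4+\lambda\beta\varphi(z+s)\ge\Delta:=\big(\lambda\beta\varphi(z)-4\lambda^2\beta^2\big)_+,$$

$$\frac{s^2}4-\lambda\zeta(z+s)\ge-X,\qquad X:=\lambda\zeta z+\lambda^2\zeta^2.$$

Thus $\bar G_t(u)\ge\bar G(u)+\Delta-X$, and $Z(G_t)/Z(G)\le\mathbb E_ue^{-\Delta+X}$ for $u\sim\mu_G$.

*The cost of noise.* We have $|X|\le2\lambda|\zeta|\chi(z)$. The inequality $e^X\le1+X+X^2e^{|X|}/2$ therefore gives

$$\mathbb E_\xi e^X\le1+12\rho\lambda^2\chi(z)^2e^{4\lambda\chi(z)}.$$

Take $\eta_0\le1/(16C_0)$. Since $\Delta\ge0$, Lemma 3 yields

$$\mathbb E_\xi\frac{Z(G_t)}{Z(G)}\le\mathbb E_ue^{-\Delta}+C\rho\eta^2.$$

*The gain from a mistake.* In every round, $\mathbb E_ue^{-\Delta}\le1$. If round $t$ is a mistake, then $\langle\hat\theta_t,x\rangle\le0$. By (2), $\mathbb E_uz\le\kappa/2$, so $\mathbb E_u\varphi(z)\ge\kappa/2$. Using $e^{-\Delta}\le1-\Delta+\Delta^2/2$ and Lemma 3,

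$$\mathbb E_ue^{-\Delta}\le1-\frac{\lambda\beta\kappa}2+4\lambda^2\beta^2+2\lambda^2\beta^2\,\mathbb E_u\chi(z)^2\le1-\frac{\eta\beta}3+C\eta^2\beta^2\le1-\frac{\eta\beta}4$$

for small enough $\eta_0$. Apply $\log v\le v-1$ and sum over the rounds:

$$\mathbb E\log Z(G_T)\le\log Z(0)-\frac{\eta\beta}4\,\mathbb E\,\mathrm{Err}_T+C\rho\eta^2T.\tag{4}$$

*Comparison with $f$.* Let $\theta\in K$ represent $f$. Using it as a candidate for every $u$ gives

$$\log Z(G_T)\ge-G_T(\theta)-\tfrac12\|\theta_{S^\perp}\|^2.$$

The last term of (3) has conditional mean zero, and $\lambda\le2\eta$. Hence $\mathbb EG_T(\theta)\le4\eta\beta T\,\mathbb E\hat R_\gamma(f)$. Together with (4) and Lemma 2, this gives

$$\mathbb E\,\mathrm{Err}_T\le16T\,\mathbb E\hat R_\gamma(f)+\frac C\beta\Big(\frac d\eta+\rho\eta T\Big).$$

The choice of $\eta$ proves the bound. If $\rho=0$, then $\zeta=0$ and every step holds pathwise, for all $\theta\in K$. ∎

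### 6.2 The efficient solver

In each round, draw $\lceil C\log(2NT/\delta)\rceil$ independent centers from $\mu_G$, and replace the two expectations by sample averages. Apply Lemma 3, Bernstein's inequality for subexponential variables, and a union bound over the rounds and the at most $N^2$ games. Except with probability $\delta/(8T)$, condition (2) holds with $\kappa_t/4$ in place of $\kappa_t/2$, for every game the matchmaker could choose.

Allow a further $\delta/(8T)$ for the total-variation error of the sampler. Couple the run to one that uses exact expectations whenever the estimates fail for some game. Lemma 1 applies to the latter run. The two runs differ with probability at most $\delta/(4T)$, which changes the expected number of mistakes by less than one.

Now let $p=2$, and count real arithmetic operations. The set $K$ has a separation oracle given by the singular value decomposition, and $G_t$ is an explicit piecewise linear function. So $\bar G(u)$, $\theta_G(u)$ and a minimizer of $\bar G$ on $S$ can be computed to exponentially small error in polynomial time.

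We use the following result of [17]. Suppose a log-concave density on $\mathbb R^k$ is given by an evaluation oracle and a near-maximizer. Suppose also that its second moment is at most $D_1^2$, and that its superlevel sets of probability at least $1/8$ contain a ball of radius $D_0$. Then, after rounding, it can be sampled within total variation $\varepsilon$ in time polynomial in $k$, $\log(D_1/D_0)$ and $\log(1/\varepsilon)$.

Here $k\le n+n^2$. With $D=2(a_1+a_2)$, we have $\|\theta\|\le D$ and $|G_t(\theta)|\le T(1+D)$ on $K$. Therefore

$$\tfrac12(\|u\|-D)_+^2-T(1+D)\le\bar G(u)\le\tfrac12\|u\|^2+T(1+D),$$

so $D_1$ is polynomial in $n$, $T$ and $D$.

The gradient of the Moreau envelope $\bar G$ is 1-Lipschitz. The conditional density of $\mu_G$ on any line is thus at most $1/\sqrt{2\pi}$, and so is the density of each one-dimensional marginal. A convex set of probability at least $1/8$ then has width at least $c$ in every direction, and hence inradius at least $c/(k+1)$. This proves the stated running time.

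### 6.3 Proof of Theorem 1

Put $J=\lceil\log_2(4/\delta)\rceil$. We may assume $T\ge4J$, since otherwise Theorems 1 and 2(a) are trivial.

**Lemma 4.** *Given candidates $f^1,\dots,f^J$, let $\hat f$ have the fewest disagreements with the observed results on $\lfloor T/2\rfloor$ fresh independent games. With probability at least $1-\delta/4$,*

$$R(\hat f)\le3\min_jR(f^j)+\frac{C\Lambda}{\beta^2T}.$$

*Proof.* For any predicted sign $\hat y$,

$$\mathbb 1[\hat y\ne\tilde y_t]=\xi_t\mathbb 1[\hat y\ne y_t]+\mathbb 1[\xi_t=-1].\tag{5}$$

So the rule minimizes the average of $\xi_t\mathbb 1[\operatorname{sgn}f^j(g_t)\ne y_t]$. Each summand has mean $\beta R(f^j)$ and second moment $R(f^j)$. By Bernstein's inequality and a union bound, every average is within $\beta R(f^j)/2+C\Lambda/(\beta T)$ of its mean. Comparing the selected candidate with the best one proves the claim. ∎

**Proof (of Theorem 1).** Run the method on the first $T_1=\lceil T/2\rceil$ games. Given the past, the mistake indicator $I_t$ has mean $R(f_t)$, so $\mathbb E[e^{-I_t}\mid\text{past}]\le e^{-R(f_t)/2}$. Thus $\exp\sum_t(R(f_t)/2-I_t)$ is a supermartingale. With probability at least $1-\delta/4$,

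$$\sum_{t\le T_1}R(f_t)\le2\,\mathrm{Err}_{T_1}+2\log(4/\delta).$$

By Lemma 1 and Section 6.2, $\mathrm{Err}_{T_1}\le16T\min_f\hat R_\gamma(f)+Cd$ except with probability $\delta/4$.

Choose $J$ of the published models independently and uniformly. Except with probability $2^{-J}\le\delta/4$, one of them has at most twice the average error. Apply Lemma 4 on the remaining games. ∎

### 6.4 Proof of Theorem 2

**(a)** Run $J$ independent copies of the method, each on $\lfloor T/(2J)\rfloor$ games. From each copy, take the model published in a uniformly random round. Its expected error is the expected fraction of mistakes. By Lemma 1, this is at most the right-hand side of (a), for a suitable $C$.

By Markov's inequality, except with probability $2^{-J}$, some candidate has at most twice this error. Apply Lemma 4 on the unused games. Its extra term $\Lambda/(\beta^2T)$ is at most $4d\Lambda/T$ when $\rho\le1/4$. When $\rho>1/4$, use $R\le1$ and

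$$\min\Big\{1,\frac\Lambda{\beta^2T}\Big\}\le\frac2\beta\sqrt{\frac{\rho d\Lambda}T}.$$

**(b)** Let $\tau=\sqrt{8\log(2T)}$, and build $K$ and $S$ at scale $\gamma/\tau$. This multiplies $d$ by at most $\tau^2$. Let $\theta\in K$ represent a minimizer $f$ of $R_\gamma$. Put $P=\mu_0\otimes\mathcal N(0,I_{S^\perp})$ and $Q=\mathcal N(\theta,I)$.

The density of $\mathcal N(\theta_S,I_S)$ is at most $Z(0)$ times that of $\mu_0$. By Lemma 2,

$$\mathrm{KL}(Q\|P)\le\log Z(0)+\tfrac12\|\theta_{S^\perp}\|^2\le C\tau^2d.$$

Predict by weighted majority over the classifiers $\operatorname{sgn}\langle v,\cdot\rangle$, with prior $P$ and a factor $e^{-\beta}$ for each observed disagreement. Let $A_t=\{v:\operatorname{sgn}\langle v,x_t\rangle\ne y_t\}$. By (5), the weights are proportional to the integrand of

$$V_t=\int\exp\Big(-\beta\sum_{s\le t}\xi_s\mathbb 1_{A_s}\Big)dP.$$

Hoeffding's lemma gives $\mathbb Ee^{-\beta\xi_t}\le e^{-\beta^2/2}\le1-\beta^2/4$. On a mistake, $A_t$ carries at least half of the weight. Hence $\mathbb E\log V_T\le-\beta^2\,\mathbb E\,\mathrm{Err}_T/8$. In the other direction, Jensen's inequality gives

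$$\mathbb E\log V_T\ge-\mathrm{KL}(Q\|P)-\beta^2\,\mathbb E\sum_tQ(A_t).$$

If $y_tf(g_t)\ge\gamma/2$, then $Q(A_t)\le e^{-\tau^2/8}=1/(2T)$. Otherwise $Q(A_t)\le1\le2(1-y_tf(g_t)/\gamma)_+$. It follows that

$$\mathbb E\,\mathrm{Err}_T\le16TR^*_\gamma+C\tau^2d/\beta^2.$$

Output the voting rule of a uniformly random round. ∎

### 6.5 Proof of Theorem 3

Fix $r\le p$ and set all tensors except $M_r$ to zero. We build probe teams with hidden scores and reference teams with known scores. The two kinds use disjoint players.

**Probe teams.** Let $h$ be the power of two in $(L/(2r),L/r]$. Let $m$ be the largest multiple of $h$ not exceeding $n/(8r)$, so that $m\ge n/(16r)$. Let $H$ be an $m\times m$ block-diagonal matrix whose blocks are Hadamard matrices of order $h$.

Label $2rm\le n/4$ players by $(l,j,\sigma)\in[r]\times[m]\times\{\pm1\}$. Define

$$I_{l,i}=\{(l,j,H_{ij}):H_{ij}\ne0\},\qquad b_{l,i}(l,j,\sigma)=\sigma H_{ij}/h,$$

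with $b_{l,i}\in\mathbb R^n$ zero on all other players. These vectors are orthogonal, and $\|b_{l,i}\|^2=2/h$. Moreover, $\langle b_{l,i},\mathbf 1_{I_{l',i'}}\rangle$ equals $1$ if $(l,i)=(l',i')$ and $0$ otherwise.

For $\mathbf i\in[m]^r$, the probe team $P_{\mathbf i}$ consists of $\bigcup_lI_{l,i_l}$ and $L-rh$ fixed filler players.

**Reference teams.** Put $q=\lfloor n/(2L)\rfloor\ge4$, and fix an integer $1\le Q\le q^L$. Label $qL\le n/2$ further players by $(l,j)$, with $0\le l<L$ and $0\le j<q$. Give player $(l,j)$ the value $jq^l$ if this is less than $Q$, and the value $0$ otherwise. Let $v\in\mathbb R^n$ be the vector of these values.

The base-$q$ digits of each integer $0\le s<Q$ select a team $R_s$ of total value $s$. Summing a geometric series over the digit positions gives

$$\|v\|^2\le3q(Q-1)^2,\qquad\|v\|_1\le3q(Q-1).$$

Let $e$ be the indicator vector of $\bigcup_sR_s$.

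**The model.** Let $A$ be an array on $[m]^r$ supported on the first $k$ indices in lexicographic order, with values there in $\{-\frac12,\frac12,\dots,Q-\frac12\}$. Set

$$\frac{M_r}{2\gamma}=\sum_{\mathbf i}A_{\mathbf i}\,b_{1,i_1}\otimes\dots\otimes b_{r,i_r}+v\otimes(e/L)^{\otimes(r-1)}.$$

For each of these $k$ indices, $f(P_{\mathbf i},R_s)=2\gamma(A_{\mathbf i}-s)$, which has absolute value at least $\gamma$. We take its sign as the clean result.

Grouping the first sum by $(i_1,\dots,i_{r-1})$ writes it as $\lceil k/m\rceil$ rank-one tensors. Each has norm at most $(2/h)^{r/2}Q\sqrt{\min\{k,m\}}$. The last term has norm at most $\sqrt{3q}\,(Q-1)(q/L)^{(r-1)/2}$. Therefore

$$\frac{L^{r/2}\|M_r\|_*}\gamma\le CQ\Big(\sqrt k+\frac k{\sqrt n}\Big)+C(Q-1)n^{r/2}.\tag{6}$$

The model belongs to $\mathcal F$ whenever the right-hand side is at most $a_r$.

**Proof of (a).** Choose $r$ to maximize $\min\{d_r,n^r\}=\min\{a_r^2,a_r\sqrt n,n^r\}$, and take $Q=1$. By (6), we can take $k\ge\max\{2,cd_0\}$. On the $k$ games $(P_{\mathbf i},R_0)$, every pattern of values $\pm\gamma$ is then realized in $\mathcal F$. Draw the pattern uniformly.

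Give each of the first $k-1$ games probability $\alpha=\min\{1/k,1/(8\beta^2T)\}$, and give the rest to the last game. Changing the sign of one of the first $k-1$ games changes the law of the sample by at most $1/2$ in total variation:

- If $\beta\ge1/2$, that game appears with probability at most $T\alpha\le1/2$. This case includes exact scores.
- If $\beta<1/2$, the KL divergence is $T\alpha\beta\log\frac{1+\beta}{1-\beta}\le4T\alpha\beta^2\le1/2$, and Pinsker's inequality applies.

Each of these games is thus mispredicted with probability at least $1/4$. Some fixed pattern has $\mathbb ER(\hat f)\ge(k-1)\alpha/4$, as required.

**Proof of (b).** Choose $r$ to maximize $d_r$, and put $s_0=a_r/n^{r-1/2}$. If $s_0$ is below a large constant, then $d\le Cd_0$. Playing each of the $k$ games from (a) once forces $k/2\ge cd$ expected mistakes.

Otherwise take $k=m^r$, and let $Q=2^j-1$ be as large as possible subject to $Q\le\min\{q^L,cs_0\}$. By (6), the model is in $\mathcal F$. Since

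$$s_0\le N^2\le(\mathrm en/L)^{2L}\le q^{6L},$$

we have $j\ge c(1+\log s_0)$.

Draw each $A_{\mathbf i}$ independently and uniformly from its $2^j$ values. For each probe team, the matchmaker runs a binary search of $j$ games. It always chooses the reference team that splits the remaining values in half. Given the past, every result is a fair coin. The expected number of mistakes is therefore $jk/2\ge cd$, and some fixed $A$ forces at least this many.

**The factorized form.** Only $r=2$ needs an argument. Put $k'=\lceil k/m\rceil$, $m'=\min\{k,m\}$ and $\nu=Q\sqrt{m'}$. Put also $\omega=\nu/2+k'Q^2/(2\nu)$, which is at most $\nu$ because $k'\le m'$. Replace $M_2/(2\gamma)$ by

$$\frac1{2\nu}\sum_{i\le k'}\Big(\nu b_{1,i}+\sum_jA_{ij}b_{2,j}\Big)^{\otimes2}+\frac1{2\nu}\sum_{j\le m'}\Big(k'Q^2-\sum_iA_{ij}^2\Big)b_{2,j}^{\otimes2}+\operatorname{diag}(v)+\omega\,(e/L)^{\otimes2}.$$

This matrix is positive semidefinite. It gives $P_{ij}$ the score $A_{ij}+\omega$ and $R_s$ the score $s+\omega$, so all the score differences used above are unchanged.

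The two sums have total trace $(2/h)k'Q\sqrt{m'}$, which is the bound used in (6). The last two terms have trace at most $\sqrt k/L$ when $Q=1$, and at most $CQn^{3/2}/L$ when $k=m^2$. Both choices of $k$ and $Q$ therefore remain valid after adjusting $c$. ∎
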